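# A Sharp Fixed Point Threshold for Bregman Uniformly Lipschitzian Mappings under a Dini Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a coercive, Gâteaux differentiable convex function on a reflexive Banach space, bounded and totally convex on bounded sets. Let $T$ be a self-mapping of a closed convex set which has a bounded orbit and satisfies $D_f(T^nx,T^ny)\le kD_f(x,y)$ for all $n$. We prove that $T$ has a fixed point whenever $k<2$, provided that the convexity or the smoothness of $f$ obeys a Dini condition. This covers the squared norm of $L^p$, $1<p<\infty$. The fixed point is the strong limit of an iteration alternating between right and left Bregman centers, and the result extends to left reversible and left amenable semigroups. The constant $2$ is best possible for this class of functions: for every $k>2$ there is a uniformly asymptotically regular counterexample on a bounded subset of $\ell_2$, with $f$ strongly convex and $\nabla f$ Lipschitz. Without the Dini condition, the conclusion can fail on unbounded sets for every $k>1$. The endpoint $k=2$ is left open.

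## 1. Introduction

Let $K$ be a nonempty, closed, and convex subset of a real reflexive Banach space $E$, and let $f:E\to\mathbb R$ be convex and Gâteaux differentiable. The Bregman distance [1] of $f$ is

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle. \tag{1}$$

For $f=\|\cdot\|^2$ on a smooth space with duality mapping $J$, this is Alber's functional [2]

$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2, \tag{2}$$

which equals $\|x-y\|^2$ in a Hilbert space. We call $T:K\to K$ *Bregman uniformly $k$-Lipschitzian* if

$$D_f(T^nx,T^ny)\le kD_f(x,y),\qquad \forall x,y\in K,\ n\ge1. \tag{3}$$

For the squared Hilbert norm, (3) says that every iterate of $T$ is $\sqrt k$-Lipschitz.

Goebel and Kirk [3, 4] showed that, on bounded closed convex subsets of a uniformly convex space, fixed points exist when the Lipschitz constants of the iterates tend to $1$ or stay close enough to $1$. In a Hilbert space, Lifshitz [5] obtained the range $k<2$, in the normalization (3). Ishihara and Takahashi [6] reached this range for semigroups $\{T_t\}$ with a left invariant mean $\mu$, by iterating barycenters:

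$$x_0\in K,\qquad x_{n+1}=\mu_t(T_tx_n),\quad n\ge0; \tag{4}$$

see also [7, 8]. In the other direction, Baillon [9] considered the mapping

$$ru\longmapsto \cos\frac{\pi r}{2}\,e_1+\sin\frac{\pi r}{2}\,(0,u_1,u_2,\dots),\qquad \|u\|=1,\ 0\le r\le1, \tag{5}$$

in $\ell_2$, which satisfies (3) with $k=\pi^2/4$ and has no fixed point. In 2026, Ma [10] proved that $\pi^2/4$ is the exact threshold for the Hilbert norm; see also [11]. Thus Lifshitz's bound is not optimal there.

For Bregman distances, Wang and Kang [12] introduced the asymptotically quasi-nonexpansive mappings, defined by

$$D_f(v,T^nx)\le k_nD_f(v,x),\qquad k_n\to1, \tag{6}$$

where $v$ is a fixed point. They studied a hybrid projection scheme for an equilibrium problem and countably many closed, uniformly asymptotically regular mappings of this kind. In their setting the existence of a solution is a hypothesis. Existence theorems are available for nonspreading, Bregman firmly nonexpansive, and related mappings and semigroups [13–15], but these are all conditions of nonexpansive type. We know of no such theorem for a general $f$ that allows a constant $k>1$ in (3). The metric proofs use symmetry and the triangle inequality, and $D_f$ has neither.

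In this paper, we determine how large the constant in (3) may be. We assume that $f$ is coercive, and bounded and totally convex on bounded sets, and that $T$ has a bounded orbit.

- If $f$ satisfies the Dini condition (D) of Section 2, then $k<2$ implies that a fixed point exists, and an iteration of Bregman centers converges strongly to one (Theorem 6). The bound depends on neither $E$ nor $f$.
- The number $2$ cannot be increased, even for uniformly asymptotically regular mappings on bounded sets and for strongly convex $f$ with Lipschitz gradient (Theorem 9). Moreover, a single arbitrarily small Lipschitz perturbation of the squared Hilbert norm lowers the threshold from $\pi^2/4$ to exactly $2$ (Corollary 10).
- If (D) is dropped and unbounded sets are allowed, then $k=1$ still suffices but no $k>1$ does (Theorems 6 and 11).

Lifshitz's bound is therefore the exact universal one for Bregman distances satisfying (D).

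## 2. Preliminaries

We call $f:E\to\mathbb R$ *admissible* if it is convex, Gâteaux differentiable, bounded on bounded sets, coercive (that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$), and totally convex on bounded sets. The last condition means that

$$\inf\{D_f(x,y):y\in B,\ \|x-y\|=r\}>0$$

for every bounded set $B$ and every $r>0$. It is equivalent (see [16]) to

$$\{y_n\}\text{ bounded},\quad D_f(x_n,y_n)\to0\quad\Longrightarrow\quad\|x_n-y_n\|\to0. \tag{7}$$

An admissible function is Lipschitz on bounded sets, and its gradient is bounded on bounded sets. The functions in the main theorem of [12] are admissible.

We say that $f$ satisfies *condition* (D) on $K$ if there is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with

$$\int_0^1\frac{\omega(r)}{r}\,dr<\infty \tag{8}$$

for which at least one of the following holds:

(D1) $\|x-y\|\le(1+\|x\|+\|y\|)\,\omega(D_f(x,y))$ for all $x,y\in K$;

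(D2) $\|\nabla f(x)-\nabla f(y)\|\le(1+\|\nabla f(x)\|+\|\nabla f(y)\|)\,\omega(D_f(x,y))$ for all $x,y\in K$.

For example, any estimate $D_f(x,y)\ge c\|x-y\|^p$ on $K$, with $c,p>0$, gives (D1).

A mapping $T:K\to K$ is *uniformly asymptotically regular* if $\sup_{x\in K}\|T^{n+1}x-T^nx\|\to0$.

Let $S$ be a semigroup. A *submean* [7] is a sublinear, monotone functional $\mu:\ell^\infty(S)\to\mathbb R$ with $\mu(c)=c$ for every real constant $c$. We write $\mu_t\,a(t)$ for $\mu(a)$. Note that $\mu(a+c)=\mu(a)+c$. A submean is *left subinvariant* if

$$\mu_t\,a(t)\le\mu_t\,a(st),\qquad\forall s\in S,\ a\in\ell^\infty(S). \tag{9}$$

Left invariant means are examples. If $S$ is left reversible, that is, if any two right ideals meet, then $\mu(a)=\inf_s\sup_t a(st)$ is an example. This includes all commutative semigroups and all groups. On $S=\mathbb N$ one may also take the upper limit of the Cesàro means.

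Our first lemma provides two centers for a bounded family. Its finite-dimensional prototypes are the sided Bregman centroids and Chebyshev centers; see [17, 18].

**Lemma 1.** *Let $f$ be admissible, $\mu$ a submean, and $\{u_t\}_{t\in S}$ a bounded family in $K$. Put*

$$R(y)=\mu_tD_f(u_t,y),\qquad L(y)=\mu_tD_f(y,u_t).$$

*Then there are $b,c\in K$ such that*

$$R(y)\ge R(b)+D_f(b,y),\qquad L(y)\ge L(c)+D_f(y,c),\qquad\forall y\in K. \tag{10}$$

*In particular, $b$ and $c$ are the unique minimizers of $R$ and $L$ on $K$.*

*Proof.* Let $\mathcal M$ be the set of linear functionals $\nu\le\mu$ on $\ell^\infty(S)$. It is a weak\* compact convex set of means, and $\mu(a)=\max_{\nu\in\mathcal M}\nu(a)$ by the Hahn–Banach theorem. By reflexivity and separation, each $\nu\in\mathcal M$ has a barycenter $b_\nu\in K$, defined by $\langle\xi,b_\nu\rangle=\nu_t\langle\xi,u_t\rangle$ for $\xi\in E^*$. The mapping $\nu\mapsto b_\nu$ is affine and weak\*-to-weak continuous. With $V(\nu)=\nu_tf(u_t)-f(b_\nu)$ we have

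$$\nu_tD_f(u_t,y)=V(\nu)+D_f(b_\nu,y). \tag{11}$$

Since $f$ is weakly lower semicontinuous, $V$ attains its maximum at some $\nu^0\in\mathcal M$. Put $b=b_{\nu^0}$. Differentiating $V$ at $\nu^0$ along the segment towards $\nu\in\mathcal M$ gives

$$\nu_tf(u_t)-\nu^0_tf(u_t)-\langle\nabla f(b),b_\nu-b\rangle\le0,$$

that is, $\nu_tD_f(u_t,b)\le V(\nu^0)$. Hence $R(b)=V(\nu^0)$. The first inequality in (10) now follows from (11) with $\nu=\nu^0$.

Next, $L=f+\chi$, where $\chi(y)=\mu_t[-f(u_t)-\langle\nabla f(u_t),y-u_t\rangle]$ is convex and Lipschitz. By coercivity, $L$ has a minimizer $c$ on $K$. For $y\in K$ and $0<\lambda\le1$,

$$0\le f(c+\lambda(y-c))-f(c)+\lambda(\chi(y)-\chi(c)).$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$, we get $\chi(y)-\chi(c)\ge-\langle\nabla f(c),y-c\rangle$. This is the second inequality. Uniqueness follows from (7). $\square$

**Lemma 2.** *Let $E$ be uniformly convex and smooth. Then $f=\|\cdot\|^2$ is admissible. If the modulus of convexity or the modulus of smoothness of $E$ is of power type, then $f$ satisfies (D) on $E$.*

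*Proof.* Let $x,y\ne0$, and put $\hat x=x/\|x\|$, $\hat y=y/\|y\|$, and $m=\min\{\|x\|,\|y\|\}$. Let $\delta_E$ be the modulus of convexity. From $1+\langle J\hat y,\hat x\rangle\le\|\hat x+\hat y\|$ we obtain

$$\phi(x,y)\ge(\|x\|-\|y\|)^2+4m^2\delta_E(\|\hat x-\hat y\|).$$

Also $\|x-y\|\le\big|\|x\|-\|y\|\big|+m\|\hat x-\hat y\|$. These inequalities give (7), and the other requirements for admissibility are clear.

If $\delta_E(r)\ge cr^p$ with $p\ge2$, the same inequalities give

$$\|x-y\|\le\phi(x,y)^{1/2}+m^{1-2/p}\big(\phi(x,y)/4c\big)^{1/p}.$$

When $x$ or $y$ is zero, $\|x-y\|=\phi(x,y)^{1/2}$. Thus (D1) holds.

If the modulus of smoothness is of power type, then $\delta_{E^*}$ is of power type. Since $\phi(x,y)=\phi_{E^*}(Jy,Jx)$ and $\nabla f=2J$, the preceding case applied to $E^*$ gives (D2). $\square$

The remaining lemmas are needed for optimality. We include the proof of the next one because we use its last assertion.

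**Lemma 3** (see [19, 20]). *Let $A$ be a nonempty subset of a Hilbert space $H$, and let $F:A\to\mathbb R$, $G:A\to H$, and $M>0$ satisfy*

$$F(x)-F(y)-\langle G(y),x-y\rangle\ge\frac1{2M}\|G(x)-G(y)\|^2,\qquad\forall x,y\in A. \tag{12}$$

*Then there is a convex function $f_0:H\to\mathbb R$ with $M$-Lipschitz gradient such that $f_0=F$ and $\nabla f_0=G$ on $A$. If $rA=A$, $F(rx)=r^2F(x)$, and $G(rx)=rG(x)$ for all real $r\ne0$, then $f_0$ can be chosen with $f_0(rx)=r^2f_0(x)$ for all $r\in\mathbb R$ and $x\in H$.*

*Proof.* Put

$$\psi(\xi)=\sup_{x\in A}\Big\{\langle\xi,x\rangle-F(x)+\frac1{2M}\|\xi-G(x)\|^2\Big\}.$$

For $y\in A$ we have $\psi(\xi)\ge\langle\xi,y\rangle-F(y)$, and (12) gives equality at $\xi=G(y)$. The function $\psi$ is proper, lower semicontinuous, and $(1/M)$-strongly convex. Its conjugate $f_0=\psi^*$ therefore has the required properties. Under the additional assumptions $\psi(r\xi)=r^2\psi(\xi)$ for $r\ne0$, and this identity passes to $f_0$. $\square$

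**Lemma 4.** *For $\tau\in[0,1]$ put $a(\tau)=1-\tau^2$ and $b(\tau)=\tau\sqrt{2-\tau^2}$, so that $a^2+b^2=1$. Then, for all $\tau,\tau',\gamma\in[0,1]$,*

$$1-\sqrt{a(\tau)a(\tau')+b(\tau)b(\tau')\gamma}\le\tau^2+\tau'^2-2\tau\tau'\sqrt\gamma. \tag{13}$$

*Proof.* Put $A=a(\tau)a(\tau')$, $B=b(\tau)b(\tau')$, and $d=|\tau-\tau'|$. If $d=1$, both sides of (13) equal $1$, so assume $d<1$.

We have $a=\cos\alpha$ and $b=\sin\alpha$, where $\alpha(\tau)=2\arcsin(\tau/\sqrt2)$ is increasing and convex, with $\alpha(1)=\pi/2$. Hence $|\alpha(\tau)-\alpha(\tau')|\le\pi/2-\alpha(1-d)$, and

$$1\ge A+B\ge b(1-d)=(1-d)\sqrt{1+2d-d^2}\ge(1-d^2)^2.$$

The last step follows from

$$1+2d-d^2-(1+d)^2(1-d^2)^2=d^3(4+d-2d^2-d^3)\ge0.$$

Since $A\ge0$ and $A\ge1-\tau^2-\tau'^2$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\sqrt{A+B\gamma}&\ge\frac{A+B\sqrt\gamma}{\sqrt{A+B}}=(1-\sqrt\gamma)\frac{A}{\sqrt{A+B}}+\sqrt\gamma\,\sqrt{A+B}\\&\ge(1-\sqrt\gamma)(1-\tau^2-\tau'^2)+\sqrt\gamma\,(1-d^2).\end{aligned}$$

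This is (13). $\square$

The square root satisfies a tangent inequality of the form (15) below. We need a polynomial with the same property, because a polynomial in an inner product can be represented by tensor powers in a Hilbert space.

**Lemma 5.** *For every $\delta\in(0,1)$ there is a real polynomial $q$ with $q(1)=1$, $q'>0$ on $[0,1]$, and*

$$1-q(c)\le(1+\delta)(1-\sqrt c),\qquad\forall c\in[0,1], \tag{14}$$

*which has the following property. For each $\gamma\in[0,1]$ there is $\lambda>0$ such that*

$$q(c')\le\sqrt\gamma\,q(c)+\lambda^{-1}q'(c)(c'-\gamma c) \tag{15}$$

*whenever $c,c'\in[0,1]$ and $(c'-c)^2\le2(1-\gamma)$.*

*Proof.* Fix $\sigma\in(0,1/2)$ and put $h(c)=\sqrt{\sigma^4+(1-\sigma^4)c}$. On $[0,1]$ we have $\max\{\sigma^2,\sqrt c\}\le h(c)\le1$ and $h'(c)>1/4$.

Given $\gamma$, put $d=1-\sqrt\gamma$ and $\lambda=\sqrt\gamma+\sigma d$. Then $\sigma\le\lambda\le1$, $1-\lambda\le d$, and $1-\gamma\le2d$. Observe that

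$$h(c')^2=\gamma h(c)^2+\sigma^4(1-\gamma)+2h(c)h'(c)(c'-\gamma c).$$

Insert this in $h(c')\le\lambda h(c)/2+h(c')^2/(2\lambda h(c))$, and use

$$\frac{\lambda^2+\gamma}{2\lambda}=\sqrt\gamma+\frac{\sigma^2d^2}{2\lambda}\le\sqrt\gamma+\frac{\sigma d}2,\qquad\frac{\sigma^4(1-\gamma)}{2\lambda h(c)}\le\sigma d.$$

We obtain

$$h(c')\le\sqrt\gamma\,h(c)+\tfrac32\sigma d+\lambda^{-1}h'(c)(c'-\gamma c). \tag{16}$$

Let $\eta=\sigma^2/12$. Approximating $h''$ by a polynomial and integrating twice from $1$, we find a polynomial $p$ such that $e=p-h$ satisfies $e(1)=0$ and $|e|,|e'|,|e''|\le\eta$ on $[0,1]$. If $(c'-c)^2\le2(1-\gamma)$, then

$$\begin{aligned}&e(c')-\sqrt\gamma\,e(c)-\lambda^{-1}e'(c)(c'-\gamma c)\\&\quad=[e(c')-e(c)-e'(c)(c'-c)]+d\,e(c)-\lambda^{-1}e'(c)[(1-\lambda)(c'-c)+(1-\gamma)c]\\&\quad\le2\eta d+\eta d+3\eta d/\sigma\le\sigma d/2.\end{aligned}$$

Adding this to (16) shows that $q=(p-2\sigma)/(1-2\sigma)$ satisfies (15). Clearly $q(1)=1$ and $q'>0$ on $[0,1]$. Finally, $|e(c)|\le\eta(1-c)\le2\eta(1-\sqrt c)$, so

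$$1-q(c)\le\frac{1+2\eta}{1-2\sigma}(1-\sqrt c).$$

This gives (14) when $\sigma$ is small enough. $\square$

## 3. Main Results

We begin with existence and convergence. A barycenter step such as (4) turns a bound on $D_f(T_sx,x)$ into a bound on $D_f(y,T_sy)$. The arguments are reversed, so the step cannot simply be repeated. The second center in Lemma 1 reverses them back.

**Theorem 6.** *Let $E$ be a reflexive Banach space, $f:E\to\mathbb R$ an admissible function, and $K$ a nonempty, closed, and convex subset of $E$. Let $S$ be a semigroup with a left subinvariant submean $\mu$. Let $T_s:K\to K$, $s\in S$, satisfy $T_{st}=T_sT_t$ and*

$$D_f(T_sx,T_sy)\le k_sD_f(x,y),\qquad\forall x,y\in K, \tag{17}$$

*where $\{k_s\}\subset[1,\infty)$ is bounded. Put $k=\mu_sk_s$, and assume that some orbit $\{T_sx:s\in S\}$ is bounded. Then the scheme*

$$\begin{aligned}x_0&\in K,\\ y_n&=\operatorname*{argmin}_{y\in K}\ \mu_tD_f(T_tx_n,y),\\ x_{n+1}&=\operatorname*{argmin}_{x\in K}\ \mu_tD_f(x,T_ty_n),\qquad n\ge0,\end{aligned} \tag{18}$$

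*is well defined, and the following statements hold.*

*(i) If $k=1$, then $y_0$ is a common fixed point of $\{T_s\}$.*

*(ii) If $k<2$ and $f$ satisfies (D) on $K$, then $\{x_n\}$ converges strongly to a common fixed point $x^*$.*

*(iii) If $1<k<2$ and (D1) holds with $\omega(r)=O(r^\beta)$ as $r\downarrow0$, for some $\beta>0$, then $\|x_n-x^*\|=O((k-1)^{2\beta n})$.*

*Proof.* First, we show that all orbits are bounded. If $\{T_sx\}$ is bounded and $y\in K$, then (17) gives $f(T_sy)\le C(1+\|T_sy\|)$ with $C$ independent of $s$. By coercivity, $\{T_sy\}$ is bounded. Lemma 1 now shows that (18) is well defined.

Put $\theta=k-1$ and

$$r_n=\mu_sD_f(T_sx_n,x_n),\qquad l_n=\mu_sD_f(y_n,T_sy_n).$$

Let $R(y)=\mu_tD_f(T_tx_n,y)$. By (9) and (17),

$$R(T_sy_n)\le\mu_tD_f(T_sT_tx_n,T_sy_n)\le k_sR(y_n).$$

Apply (10) at the points $x_n$ and $T_sy_n$. This gives $R(y_n)+D_f(y_n,x_n)\le r_n$ and $D_f(y_n,T_sy_n)\le(k_s-1)R(y_n)$. Hence

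$$D_f(y_n,x_n)\le r_n,\qquad D_f(y_n,T_sy_n)\le(k_s-1)r_n. \tag{19}$$

In the same way, $L(x)=\mu_tD_f(x,T_ty_n)$ satisfies $L(T_sx_{n+1})\le k_sL(x_{n+1})$. Applying (10) at $y_n$ and $T_sx_{n+1}$, we get

$$D_f(y_n,x_{n+1})\le l_n,\qquad D_f(T_sx_{n+1},x_{n+1})\le(k_s-1)l_n. \tag{20}$$

Taking $\mu_s$ in (19) and (20) yields $l_n\le\theta r_n$ and $r_{n+1}\le\theta l_n$. Therefore

$$r_n\le\theta^{2n}r_0,\qquad l_n\le\theta^{2n+1}r_0. \tag{21}$$

If $\theta r_0=0$, then $l_0=0$. By (20), $y_0=x_1$ is a common fixed point, and the iteration remains there. This proves (i).

Now let $0<\theta<1$ and $r_0>0$, and assume (D). Put $z_{2n}=x_n$ and $z_{2n+1}=y_n$. By (19)–(21),

$$\min\{D_f(z_j,z_{j+1}),D_f(z_{j+1},z_j)\}\le\theta^jr_0.$$

The numbers $\omega_j=\omega(\theta^jr_0)$ are summable by (8). Let $\zeta_j=z_j$ if (D1) holds, and $\zeta_j=\nabla f(z_j)$ otherwise. Then

$$\|\zeta_{j+1}-\zeta_j\|\le\omega_j(1+\|\zeta_j\|+\|\zeta_{j+1}\|).$$

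Once $\omega_j\le1/2$, this implies $\|\zeta_{j+1}-\zeta_j\|\le4\omega_j(1+\|\zeta_j\|)$. Since $\prod_j(1+4\omega_j)<\infty$, the sequence $\{\zeta_j\}$ is bounded. Consequently

$$\|\zeta_{j+1}-\zeta_j\|=O(\omega_j), \tag{22}$$

and $\{\zeta_j\}$ converges in norm.

If $\zeta_j=\nabla f(z_j)$, then $f(z_j)-f(0)\le\langle\zeta_j,z_j\rangle$, so $\{z_j\}$ is bounded by coercivity. Moreover,

$$D_f(z_i,z_j)\le\langle\zeta_i-\zeta_j,z_i-z_j\rangle\to0\qquad\text{as }i,j\to\infty,$$

and (7) shows that $\{z_j\}$ is Cauchy. Thus, in both cases, $z_j\to x^*$ for some $x^*\in K$.

Finally, fix $s\in S$. By (20) and (21), $D_f(T_sx_n,x_n)\to0$. By the continuity of $f$, also $D_f(T_sx_n,T_sx^*)\le k_sD_f(x_n,x^*)\to0$. It follows from (7) that $T_sx_n-x_n\to0$ and $T_sx_n\to T_sx^*$. Hence $T_sx^*=x^*$, which proves (ii). Summing (22) over $j\ge2n$ proves (iii). $\square$

Taking the upper Cesàro limit for $\mu$ and using Lemma 2, we obtain the following result.

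**Corollary 7.** *Let $E$ be a uniformly convex and smooth Banach space whose modulus of convexity or of smoothness is of power type; for instance, let $E=L^p$ with $1<p<\infty$. Let $K\subset E$ be nonempty, closed, and convex, and let $T:K\to K$ have a bounded orbit. Suppose that*

$$\phi(T^nx,T^ny)\le k_n\phi(x,y),\qquad\forall x,y\in K,\ n\ge1,$$

*where $\{k_n\}\subset[1,\infty)$ is bounded and $\limsup_{N\to\infty}N^{-1}\sum_{n=1}^Nk_n<2$. Then $T$ has a fixed point.*

Theorem 6 also gives a sufficient condition for an equilibrium problem and a fixed point problem to have a common solution. Let $g:K\times K\to\mathbb R$ satisfy the usual conditions: $g(x,x)=0$; $g(x,y)+g(y,x)\le0$; $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$; and $g(x,\cdot)$ is convex and lower semicontinuous. Write $\mathrm{EP}(g)=\{x\in K:g(x,y)\ge0\ \forall y\in K\}$.

**Corollary 8.** *Assume the hypotheses of Theorem 6(i) or 6(ii). Suppose that $K$ is bounded and that each $T_s$ maps $\mathrm{EP}(g)$ into itself. Then $\mathrm{EP}(g)$ contains a common fixed point of $\{T_s\}$.*

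*Proof.* Since $K$ is weakly compact, $\mathrm{EP}(g)$ is nonempty, closed, and convex [21]. Apply Theorem 6 on this set. $\square$

Next we prove that the constant $2$ cannot be improved. As in (5), the mapping below sends a convex set onto a copy of a sphere and then moves that sphere without fixed points. By [10], this cannot be done with $k<\pi^2/4$ for the squared Hilbert norm. We therefore embed the sphere by tensor powers and construct a Bregman distance which, on the sphere, is close to $2(1-\sqrt{\langle u,v\rangle})$. An earlier uniformly asymptotically regular mapping without fixed points is due to Lin [22].

**Theorem 9.** *For every $k>2$ there are a function $f:\ell_2\to\mathbb R$, a nonempty, bounded, closed, and convex set $K\subset\ell_2$, and a mapping $T:K\to K$ such that*

*(i) $f$ is the square of an equivalent norm, $f$ is strongly convex, and $\nabla f$ is Lipschitz; in particular, $f$ is admissible and satisfies (D1) and (D2);*

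*(ii) $T$ is Bregman uniformly $k$-Lipschitzian and uniformly asymptotically regular;*

*(iii) $T$ has no fixed point.*

*Proof.* Choose $\delta\in(0,1)$ with $2+4\delta\le k$. Let $q(c)=\sum_{j=0}^mq_jc^j$ be given by Lemma 5. By (14), $-1\le q\le1$ on $[0,1]$.

*Step 1. The set.* Let

$$P=\{v\in\ell_2:\|v\|=1,\ v_i\ge0\ \text{for all } i\ge1\}.$$

Let $H=\mathbb R\oplus\ell_2\oplus\ell_2^{\otimes2}\oplus\dots\oplus\ell_2^{\otimes m}$, with Hilbert tensor products, so that $H$ is isometric to $\ell_2$. For $u,v\in P$ put

$$\Phi(v)=(1,v,v^{\otimes2},\dots,v^{\otimes m}),\qquad\Psi(u)=(q_0,q_1u,q_2u^{\otimes2},\dots,q_mu^{\otimes m}).$$

Using $1-c^j\le j(1-c)$ for $c\in[0,1]$, we have

$$\langle\Psi(u),\Phi(v)\rangle=q(\langle u,v\rangle),\qquad\|\Phi(u)-\Phi(v)\|\le m\|u-v\|. \tag{23}$$

Let $K_0$ be the convex hull of $\Phi(P)$, and let $K$ be its closure. This set is bounded.

Let $z=\sum_{i=1}^N\alpha_i\Phi(v^i)\in K_0$, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. The function $u\mapsto\sum_i\alpha_iq(\langle u,v^i\rangle)$ is weakly continuous, so it attains its maximum on the positive part of the closed unit ball. Since $q$ is strictly increasing, a maximizer is nonzero, and normalizing it does not decrease the value. We may therefore choose, for each $z\in K_0$, a maximizer $u(z)\in P$ of $\langle\Psi(\cdot),z\rangle$ over $P$. Put

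$$\tau(z)=\max\{0,\langle\Psi(u(z)),z\rangle\}\in[0,1].$$

For $v\in P$ we have $u(\Phi(v))=v$ and $\tau(\Phi(v))=1$.

We claim that

$$\langle\Psi(u'),z\rangle\le\tau(z)\sqrt{\langle u(z),u'\rangle},\qquad\forall z\in K_0,\ u'\in P. \tag{24}$$

Write $u=u(z)$, $\gamma=\langle u,u'\rangle$, $c_i=\langle u,v^i\rangle$, and $c_i'=\langle u',v^i\rangle$. The curve $(u+tu')/\|u+tu'\|$, $t\ge0$, lies in $P$ and has derivative $u'-\gamma u$ at $t=0$. The maximality of $u$ gives

$$\sum_i\alpha_iq'(c_i)(c_i'-\gamma c_i)\le0.$$

Also $(c_i'-c_i)^2\le\|u-u'\|^2=2(1-\gamma)$. Averaging (15) with the weights $\alpha_i$, we obtain $\langle\Psi(u'),z\rangle\le\sqrt\gamma\,\langle\Psi(u),z\rangle$. This proves (24).

*Step 2. The function.* Let $e_0=(1,0,\dots,0)\in H$ and $A=\{rz:r\in\mathbb R\setminus\{0\},\ z\in K_0\}$. Since $\langle e_0,z\rangle=1$ on $K_0$, each element of $A$ has a unique representation $rz$. Define

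$$F(rz)=r^2(1+\tau(z)^2),\qquad G(rz)=2r\big(e_0+\tau(z)\Psi(u(z))\big).$$

Let $x=rz$ and $x'=r'z'$ belong to $A$. Write $\tau,u$ and $\tau',u'$ for the data attached to $z$ and $z'$, and put $\gamma=\langle u,u'\rangle$. Since $\langle G(x'),x'\rangle=2F(x')$,

$$\begin{aligned}\Delta&:=F(x)-F(x')-\langle G(x'),x-x'\rangle\\&=r^2(1+\tau^2)+r'^2(1+\tau'^2)-2rr'\big(1+\tau'\langle\Psi(u'),z\rangle\big).\end{aligned} \tag{25}$$

We verify (12). Put $Q=\sum_jq_j^2$. If $rr'>0$, then (24) gives

$$\Delta\ge(r-r')^2+(r\tau-r'\tau')^2+2rr'\tau\tau'(1-\sqrt\gamma). \tag{26}$$

In this case

$$\|r\tau\Psi(u)-r'\tau'\Psi(u')\|^2=Q(r\tau-r'\tau')^2+2rr'\tau\tau'\sum_{j=1}^mq_j^2(1-\gamma^j),$$

and $1-\gamma^j\le2m(1-\sqrt\gamma)$. Thus $\|G(x)-G(x')\|^2\le C\Delta$, where $C$ depends only on $q$.

If $rr'<0$, then $\Delta\ge r^2+r'^2$, because $1+\tau'\langle\Psi(u'),z\rangle\ge0$. Since $\|G(rz)\|\le2|r|(1+\sqrt Q)$, an estimate of the same form holds.

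Lemma 3 now gives a convex function $f_0$ with Lipschitz gradient which extends $F$, has gradient $G$ on $A$, and satisfies $f_0(rx)=r^2f_0(x)$. Such a function is the square of a continuous seminorm. Put

$$f=f_0+\varepsilon\|\cdot\|^2,\qquad\varepsilon=\frac{\delta}{2m^2}. \tag{27}$$

Then (i) holds. By (26) with $r=r'=1$,

$$D_f(z,z')\ge\tau^2+\tau'^2-2\tau\tau'\sqrt\gamma,\qquad\forall z,z'\in K_0. \tag{28}$$

On the other hand, let $v,v'\in P$ and $c=\langle v,v'\rangle$. By (25), (23), and (14),

$$D_f(\Phi(v),\Phi(v'))\le2(1-q(c))+2\varepsilon m^2(1-c)\le k(1-\sqrt c). \tag{29}$$

*Step 3. A mapping onto the sphere.* Let $a,b$ be as in Lemma 4. For $z\in K_0$, with $\tau=\tau(z)$ and $u=u(z)$, put

$$w(z)=\Big(\sqrt{a(\tau)^2+b(\tau)^2u_1^2},\ b(\tau)u_2,\ b(\tau)u_3,\ \dots\Big)\in P.$$

Then $w(\Phi(v))=v$ for $v\in P$. The Cauchy–Schwarz inequality in the first coordinate gives

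$$\langle w(z),w(z')\rangle\ge a(\tau)a(\tau')+b(\tau)b(\tau')\gamma.$$

By Lemma 4 and (28),

$$1-\sqrt{\langle w(z),w(z')\rangle}\le D_f(z,z'). \tag{30}$$

In particular, $\|w(z)-w(z')\|^2\le4D_f(z,z')$. Since $\nabla f$ is Lipschitz, $w$ is Lipschitz. It extends continuously to a mapping $w:K\to P$, and (30) holds on $K$.

*Step 4. The mapping $T$.* Define $W:P\to P$ by

$$(Wv)_i=\sqrt{(v_{i-1}^2+v_i^2)/2},\qquad i\ge1,\quad v_0:=0.$$

The Cauchy–Schwarz inequality gives $\langle Wv,Wv'\rangle\ge\langle v,v'\rangle$. If $Wv=v$, then $v_i=v_{i-1}$ for all $i$, which forces $v=0$. Hence $W$ has no fixed point in $P$.

Put $T=\Phi\circ W\circ w:K\to K$. Since $w\circ\Phi$ is the identity, $T^n=\Phi\circ W^n\circ w$. By (29) and (30),

$$D_f(T^nz,T^nz')\le k\Big(1-\sqrt{\langle w(z),w(z')\rangle}\Big)\le kD_f(z,z').$$

If $Tz=z$, then $W(w(z))=w(z)$, which is impossible. This proves (iii).

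It remains to check uniform asymptotic regularity. The sequence of squared coordinates of $W^nv$ is the convolution of $(v_i^2)$ with the binomial distribution $B_n(i)=2^{-n}\binom ni$. Since $|\sqrt s-\sqrt t|^2\le|s-t|$ and $B_n$ is unimodal,

$$\|W^{n+1}v-W^nv\|^2\le\|B_{n+1}-B_n\|_1=2^{-n}\binom n{\lfloor n/2\rfloor}\to0.$$

This bound is independent of $v$. Together with (23), it completes the proof of (ii). $\square$

The function in Theorem 9 depends on $k$. The examples can be combined into one function whose threshold is exactly $2$.

**Corollary 10.** *For every $\eta>0$ there is a convex $\eta$-Lipschitz function $h:\ell_2\to\mathbb R$ with Hölder continuous gradient such that $f=\|\cdot\|^2+h$ has the following property. For $k<2$, every Bregman uniformly $k$-Lipschitzian self-mapping of a nonempty, bounded, closed, and convex set has a fixed point. For each $k>2$, some such mapping has none.*

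*Proof.* Apply Theorem 9 with $k=2+1/j$, and divide (27) by $\varepsilon$. We obtain sets $K_j$, mappings $T_j$, and functions $f_j=\|\cdot\|^2+|\cdot|_j^2$. Here $|\cdot|_j$ is a continuous seminorm whose square has an $M_j$-Lipschitz gradient. For $\rho_j>0$ put

$$h_j(x)=|x|_j^2-(|x|_j-\rho_j)_+^2.$$

This function is convex and Lipschitz, and its Lipschitz constant $\lambda_j$ tends to zero with $\rho_j$. Both $h_j$ and $|\cdot|_j^2-h_j$ are continuous and convex, and their sum is differentiable. Hence $h_j$ is differentiable and $0\le D_{h_j}(x,y)\le(M_j/2)\|x-y\|^2$. It follows that $\nabla h_j$ is $M_j$-Lipschitz. Since also $\|\nabla h_j\|\le\lambda_j$,

$$\|\nabla h_j(x)-\nabla h_j(y)\|^2\le2\lambda_jM_j\|x-y\|.$$

Choose the $\rho_j$ so that $\sum_j\lambda_j\le\eta$ and $\sum_j\lambda_jM_j<\infty$. On the Hilbert sum of countably many copies of $\ell_2$, put $h(x)=\sum_jh_j(x_j)$. This function is convex and $\eta$-Lipschitz, and its gradient is $1/2$-Hölder. The function $f=\|\cdot\|^2+h$ is admissible and satisfies $D_f(x,y)\ge\|x-y\|^2$. Theorem 6 gives the assertion for $k<2$.

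Since $f_j$ is homogeneous, we may rescale $K_j$ and $T_j$ so that $|x|_j<\rho_j$ on $K_j$, without changing the constant in (3). Place $K_j$ in the $j$th summand. Then $D_f=D_{f_j}$ on $K_j\times K_j$, and the assertion for $k>2$ follows. $\square$

Our last theorem shows that the integrability condition (8) cannot be omitted from Theorem 6(ii).

**Theorem 11.** *For every $k>1$ there are an admissible function $f$ on the Hilbert space $\mathbb R\oplus\ell_2$, an unbounded closed convex set $K$, and a Bregman uniformly $k$-Lipschitzian mapping $T:K\to K$ which has bounded orbits and no fixed point. Moreover, $\nabla f$ is a bijection, and both it and its inverse are uniformly continuous on the whole space.*

*Proof.* Let $N>1$ be large enough that $\Lambda:=\log(2N^4)<N$. We construct an example whose constant tends to $1$ as $N\to\infty$.

*Step 1. The function.* We define $\psi:[0,\infty)\to\mathbb R$ on consecutive intervals, and write $\rho_\pm(t)=e^{-t\pm\psi(t)}$. Put $t_1=0$. Given $t_j$, let

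$$\psi(t)=(-1)^j(1+1/N)\min\{t-t_j,\ t_{j+1}-t\},\qquad t_j\le t\le t_{j+1},$$

where $t_{j+1}$ is chosen so that

$$\int_{t_j}^{t_{j+1}}|\rho_+-\rho_-|=\frac1j.$$

This is possible because the integral depends continuously on $t_{j+1}$, vanishes at $t_{j+1}=t_j$, and tends to infinity with $t_{j+1}$. Since $|\rho_+(t)-\rho_-(t)|\le e^t$ and $\sum_j1/j=\infty$, we have $t_j\to\infty$. By construction,

$$\rho_+(t)\rho_-(t)=e^{-2t},\qquad\rho_\pm(t')\le e^{(t'-t)/N}\rho_\pm(t)\quad(t\le t'). \tag{31}$$

Put $X_\pm(t)=\int_0^t\rho_\pm$. Then $X_++X_-\to\infty$, while $X_+-X_-$ tends to the finite limit $\sum_j(-1)^j/j$. Thus both $X_+$ and $X_-$ tend to infinity. Define $f_1:\mathbb R\to\mathbb R$ by

$$f_1(0)=0,\qquad f_1'(x)=x\quad(x\le0),\qquad f_1'(X_+(t))=X_-(t)\quad(t\ge0).$$

The derivative $f_1'$ is an increasing homeomorphism of $\mathbb R$, and $f_1'(x)-x$ has finite limits at $\pm\infty$. Hence $f_1'$ and its inverse are uniformly continuous. For $|x-y|\ge r>0$ it follows that

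$$D_{f_1}(x,y)\ge\frac r2\inf\{|f_1'(\alpha)-f_1'(\beta)|:|\alpha-\beta|\ge r/2\}>0.$$

Therefore $f(x,v)=f_1(x)+\|v\|^2$ is admissible, and its gradient has the stated properties.

*Step 2. Estimates on the half-line.* Put $I_+(t,t')=D_{f_1}(X_+(t),X_+(t'))$ and $I_-(t,t')=I_+(t',t)$. For $t\le t'$,

$$I_\pm(t,t')=\iint_{t<r<r'<t'}\rho_\pm(r)\rho_\mp(r')\,dr\,dr'.$$

These quantities increase with the interval $[t,t']$. Let $I$ denote either of them, and put $d=t'-t$. We claim that

$$I(t,t')\ge\tfrac12e^{-3}(e^{-t}-e^{-t'})^2, \tag{32}$$

$$I(t,t')\le\tfrac12e^2(1+N)^2(e^{-t}-e^{-t'})^2\qquad\text{if }d\le N, \tag{33}$$

$$I(t,t')\le\kappa_N\,I(t,t'-\Lambda)\qquad\text{if }d\ge N, \tag{34}$$

where $\kappa_N=(1-\Lambda/N)^{-2}e^{2\Lambda/N}$.

By (31), the integrand is at least $e^{-2t-3}$ when $r'\le t+\min\{d,1\}$. Since $1-e^{-d}\le\min\{d,1\}$, this gives (32). If $d\le N$, the integrand is at most $e^{-2t+2}$, and $d\le(1+d)(1-e^{-d})$ gives (33). For (34), change variables by the increasing affine mapping of $[t,t'-\Lambda]$ onto $[t,t']$. Its slope is at most $(1-\Lambda/N)^{-1}$, and it moves each point to the right by at most $\Lambda$, so (31) applies.

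*Step 3. The mapping.* Let $K=[0,\infty)\times\ell_2^+$, where $\ell_2^+$ is the positive cone. For $p=(X_+(t),v)\in K$ define

$$\hat v=v+N^{-4}(N^2e^{-t}-\|v\|)_+\,e_1,\qquad\sigma=\log\frac{N^2}{\|\hat v\|},\qquad\hat t=\max\{t,\sigma\}.$$

Considering separately $\|v\|\ge N^2e^{-t}/2$ and $\|v\|<N^2e^{-t}/2$, we see that $\|\hat v\|\ge N^{-2}e^{-t}/2$. Hence $\sigma$ is defined and $t\le\hat t\le t+\Lambda$. The mapping $p\mapsto(X_+(\hat t),\hat v)$ is a retraction of $K$ onto

$$Z=\{(X_+(t),v)\in K:\|v\|\ge N^2e^{-t}\}.$$

Let $U$ be the right shift on $\ell_2$, and put $Tp=(X_+(\hat t),U\hat v)$. Then $T(K)\subset Z$ and $T^np=(X_+(\hat t),U^n\hat v)$. All orbits are bounded. A fixed point would lie in $Z$ and satisfy $Uv=v\ne0$, so none exists.

Let $p'=(X_+(t'),v')$ be another point of $K$, and put $D=D_f(p,p')=I_+(t,t')+\|v-v'\|^2$. By (32),

$$\|\hat v-\hat v'\|\le(1+N^{-4})\|v-v'\|+N^{-2}|e^{-t}-e^{-t'}|\le\|v-v'\|+\varepsilon_N\sqrt D, \tag{35}$$

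where $\varepsilon_N=N^{-4}+N^{-2}\sqrt{2e^3}$. We also claim that, for $I=I_\pm$,

$$I(\hat t,\hat t')\le\kappa_NI(t,t')+\frac{e^2(1+N)^2}{2N^4}\|\hat v-\hat v'\|^2. \tag{36}$$

Interchanging $p$ and $p'$ interchanges $I_+$ and $I_-$, so we may assume that $\hat t\le\hat t'$. There are three cases.

- If $\hat t'=t'$, then $t\le\hat t\le\hat t'=t'$, and (36) follows from monotonicity.
- If $\hat t'-\hat t\ge N$, then $t\le\hat t\le\hat t'-\Lambda\le t'$, and (36) follows from (34).
- Otherwise $\hat t'=\sigma'$ and $\hat t'-\hat t<N$. Then $0\le e^{-\hat t}-e^{-\hat t'}\le e^{-\sigma}-e^{-\sigma'}\le N^{-2}\|\hat v-\hat v'\|$, and (36) follows from (33).

Since $\kappa_N\to1$ and $\varepsilon_N\to0$, inequalities (35) and (36) give

$$D_f(T^np,T^np')=I_+(\hat t,\hat t')+\|\hat v-\hat v'\|^2\le(1+o(1))D$$

as $N\to\infty$, uniformly in $p$, $p'$, and $n$. Taking $N$ large enough completes the proof. $\square$

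**Remark 12.** The functions in Theorem 9, Corollary 10, and Theorem 11 are strictly convex and coercive and have uniformly continuous gradients. They are therefore Legendre and uniformly Fréchet differentiable, and they meet all the assumptions placed on $f$ in [12]. Under those assumptions alone, Theorem 6(i) gives a fixed point when an orbit is bounded and $D_f(T^nx,T^ny)\le k_nD_f(x,y)$ with $k_n\to1$. Such a mapping then satisfies (6). Theorem 11 shows that the limit $1$ cannot be replaced by a larger number.

**Remark 13.** We have not decided whether Theorem 6(ii) holds at $k=2$, or whether (D) can be omitted when $K$ is bounded. The constant $2$ is optimal for the class of functions considered. A particular function may have a larger threshold, as the squared Hilbert norm does, and we do not determine the threshold for the usual norm of $L^p$ when $p\ne2$. Finally, each step of (18), like each step of (4), uses an entire orbit.
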